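\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\pto}{\overset{P}{\to}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\begin{document}
\title{\textbf{An Elementary Proof of Bootstrap Validity for M-estimates in an Unstable AR(2) Process with Infinite Variance}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $m$ out of $n$ residual bootstrap with $m/n\to0$ reproduces the limiting law of M-estimates in an autoregression with a double unit root, when the innovations are attracted to a stable law of index $0<\alpha\le2$. We prove this theorem of Sohrabi and Zarepour with characteristic functions, using no point processes and no functional limit theorems. The resampling is handled by a single variance bound. We also correct the centering of the residuals: subtracting their sample mean can make the bootstrap fail.
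\end{abstract}

\section{Introduction}

Let $\{X_t\}$ follow the second order autoregression
\begin{align}\label{model}
X_t=\phi_1X_{t-1}+\phi_2X_{t-2}+\epsilon_t,
\end{align}
where the errors are independent and identically distributed (i.i.d.) and attracted to a stable law of index $0<\alpha\le2$. We study the unstable case $\phi=(\phi_1,\phi_2)=(2,-1)$, in which $1$ is a double root of the characteristic polynomial. Given a convex loss $\rho$, an M-estimate $\hat\phi$ is any measurable choice of $(\beta_1,\beta_2)$ minimizing
\begin{align}\label{objective}
\sum_t\rho(X_t-\beta_1X_{t-1}-\beta_2X_{t-2}).
\end{align}
Under heavy tails, such estimates were analyzed by Knight (1989) for the random walk, by Davis, Knight and Liu (1992) for stationary autoregressions, and by Sohrabi and Zarepour (2015) for unstable ones.

The limits depend on the unknown error law, which makes resampling attractive. For the sample mean, Athreya (1987) shows that resamples of full size $n$ fail, while resamples of size $m=o(n)$ succeed; see Arcones and Gin\'e (1989). Davis and Wu (1997) bootstrap M-estimates in stationary autoregressions, and Moreno and Romo (2012) do so for the random walk. The theorem for a double unit root is due to Sohrabi and Zarepour (2016), cited below as SZ, and theirs is the only proof known to us. It adapts a joint functional limit theorem of Resnick and Greenwood (1979), a bootstrap point process limit of Davis and Wu, and a bootstrap invariance principle of Moreno and Romo. It expands the objective function once for the data and again for the resample.

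In this note we need none of these three results. We show that the limit of the M-estimate is determined by the limit of \emph{one sum of i.i.d.\ vectors in $\mathbb R^3$}. This is proved once and serves both the data and the resample. For the resample, the characteristic exponent of that sum is essentially a sample average with variance $O(m/n)$, and the theorem follows. Only textbook facts are quoted.

The statement in SZ needs a correction. Their algorithm centers the residuals at the sample mean. Their proof, however, uses that the resampled score $\rho'(e_1^*)$ has mean zero, and computes its variance from symmetrized residuals. We prove the theorem for all $0<\alpha\le2$ and all $m\to\infty$ with $m=o(n)$, for residuals centered so that the score has mean zero, for uncentered residuals, and, when the errors are symmetric, for symmetrized residuals. For centering at the sample mean we prove it under a condition on $m$ that is automatic when the variance is finite. Without that condition the statement is false (Proposition~\ref{sharp}).

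Several ideas are borrowed. That convergence at one time governs a whole random walk goes back to Skorohod (1957). Lemma~\ref{small} is an elementary form of the condition under which Jakubowski, M\'emin and Pag\`es (1989) and Kurtz and Protter (1991) pass to the limit in stochastic integrals by step approximation. Its proof uses conditional characteristic functions, a standard device; see Jakubowski (1986). The convexity argument is that of Hjort and Pollard (1993). Studying a bootstrap sum through the empirical characteristic function follows Athreya (1987), and the need to center the score is familiar in regression; see Lahiri (1992).

Section 2 derives the limit of the M-estimate, and Section 3 proves the bootstrap theorem. The Appendix, which that proof does not use, shows the failure of centering at the mean.

\section{Limit Theory for M-Estimates Near a Double Unit Root}

We observe $X_{-1},X_0,\dots,X_n$, where \eqref{model} holds with $\phi=(2,-1)$ for $1\le t\le n$, and the sum \eqref{objective} runs over these $t$. The pair $(X_{-1},X_0)$ is any random vector independent of $\epsilon_1,\epsilon_2,\dots$. (SZ call the first two observations $X_1,X_2$; the shift does not affect the limits.) The assumptions are those of SZ.

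\begin{assumption}
(A1) The $\epsilon_t$ are i.i.d., and $a_n^{-1}\sum_{t=1}^n\epsilon_t\dto S(1)$ for some constants $a_n>0$, where $S$ is a nondegenerate stable L\'evy process of index $0<\alpha\le2$.
\end{assumption}
\begin{assumption}
(A2) The loss $\rho$ is convex, with derivatives $\psi=\rho'$ and $\psi'=\rho''$.
\end{assumption}
\begin{assumption}
(A3) $\E\psi(\epsilon_1)=0$ and $\sigma^2=\E\psi^2(\epsilon_1)<\infty$.
\end{assumption}
\begin{assumption}
(A4) $\gamma=\E\psi'(\epsilon_1)\in(0,\infty)$, and $\psi'$ is Lipschitz with constant $k>0$.
\end{assumption}

\noindent Among errors in a stable domain of attraction, A1 covers symmetric errors, mean zero errors when $\alpha>1$, and all errors when $\alpha<1$. By A2 and A4, $\psi'\ge0$ and
\begin{align}\label{taylor}
|\psi(x+h)-\psi(x)-h\psi'(x)|\le kh^2.
\end{align}
Thus $\E\psi(\epsilon_1+h)=\gamma h+O(h^2)$, and $\psi$ takes both signs. Hence $\rho(x)\to\infty$ as $|x|\to\infty$, and M-estimates exist.

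We use two classical facts; see Feller (1971, Sections XVII.5 and XVII.1).
\begin{enumerate}[(F1)]
\item Under A1, $a_n/\sqrt n$ has a limit in $(0,\infty]$, which is finite exactly when $\E\epsilon_1^2<\infty$.
\item Let $m=m_n\to\infty$, and let $\xi_1,\dots,\xi_m$ be i.i.d.\ vectors whose law may depend on $n$. Call
$$\Lambda_n(\lambda)=m\,\E\big(1-e^{\ii\lambda^\top\xi_1}\big)$$
their \emph{exponent}. Then $\sum_{t=1}^m\xi_t$ converges in distribution if and only if $\Lambda_n$ converges pointwise to a continuous function $\Lambda$. In that case the convergence is locally uniform, and the limit law has characteristic function $e^{-\Lambda}$.
\end{enumerate}
In the convergent case, if $l/m\to r\in[0,1]$, a sum of $l$ of the terms has characteristic function
\begin{align}\label{blocks}
(1-\Lambda_n/m)^l\to e^{-r\Lambda}.
\end{align}

The vectors that we shall sum are the values of
$$g_m(x)=\Big(\frac{x}{a_m},\ \frac{\psi(x)}{\sqrt m},\ \frac{\psi'(x)}{m}\Big).$$

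\begin{lemma}\label{joint}
There is a L\'evy process $L(r)=(S(r),\sigma W(r),\gamma r)$, with $W$ a standard Brownian motion, such that $\sum_{t=1}^ng_n(\epsilon_t)\dto L(1)$. If $\E\epsilon_1^2=\infty$, then $S$ and $W$ are independent.
\end{lemma}

\begin{proof}
The law of large numbers handles the third coordinate. If $\E\epsilon_1^2<\infty$, the bivariate central limit theorem handles the other two, and $S,W$ are correlated Brownian motions. Otherwise put $U=1-e^{\ii\lambda_1\epsilon_1/a_n}$ and $V=1-e^{\ii\lambda_2\psi(\epsilon_1)/\sqrt n}$. The first two coordinates have exponent $n\E U+n\E V-n\E(UV)$, and the first two terms tend to the exponents of $S(1)$ and $\sigma W(1)$. Now $\sqrt n|U|\to0$ pointwise by (F1), and $n\E|U|^2=2\,\mathrm{Re}(n\E U)$ is bounded. So $\sqrt n|U|\to0$ weakly in $L^2$, and
$$n\E|UV|\le|\lambda_2|\,\E\big(\sqrt n|U|\,|\psi(\epsilon_1)|\big)\to0.$$
The claim follows from (F2).
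\end{proof}

\begin{lemma}\label{small}
In (F2), let the $\xi_t$ be real, with a sum that converges in distribution. For each $n$, let them be adapted to a filtration $(\mathcal F_t)$, with $\xi_t$ independent of $\mathcal F_{t-1}$. If $D_t$ is $\mathcal F_{t-1}$-measurable, $\max_t|D_t|=O_P(1)$ and $m^{-1}\sum_t|D_t|\pto0$, then
$$\max_{j\le m}\Big|\sum_{t\le j}D_t\xi_t\Big|\pto0.$$
Moreover, $\max_{j\le m}|\sum_{t\le j}\xi_t|=O_P(1)$.
\end{lemma}

\begin{proof}
Replacing $D_t$ by $D_tI(|D_t|\le R)$ with $R$ large, we may assume $|D_t|\le R$. Put $U_j=\sum_{t\le j}D_t\xi_t$. The hypotheses persist if we set $D_t=0$ after $|U_j|$ first exceeds a given level, so it suffices to show $U_m\pto0$. Telescoping and conditioning on $\mathcal F_{t-1}$ give
$$\big|1-\E e^{\ii\lambda U_m}\big|=\Big|\sum_{t=1}^m\E\big[e^{\ii\lambda U_{t-1}}(1-e^{\ii\lambda D_t\xi_t})\big]\Big|\le\frac1m\sum_{t=1}^m\E|\Lambda_n(\lambda D_t)|.$$
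This tends to zero, because $m^{-1}\sum_t\E|D_t|\to0$, $\Lambda_n\to\Lambda$ locally uniformly, and $\Lambda$ is continuous with $\Lambda(0)=0$. For the last assertion, take $D_t\equiv\delta_n$ for an arbitrary sequence $\delta_n\to0$.
\end{proof}

The limit will be expressed through $Z(r)=\big(S(r),\int_0^rS(q)\,dq\big)^\top$ as
\begin{align}\label{limit}
T=\frac\sigma\gamma\,\Gamma^{-1}\int_0^1Z\,dW,\qquad\Gamma=\int_0^1ZZ^\top dr.
\end{align}
The matrix $\Gamma$ is almost surely positive definite. Indeed, if $\Gamma c=0$ with $c\ne0$, then $f(r)=\int_0^rS$ solves $c_1f'+c_2f=0$ almost everywhere, with $f(0)=0$. This forces $f=0$, so $S(1/2)=0$ by right continuity, which has probability zero.

For $v\in\mathbb R^2$ define the normalization
$$N_m(v)=\big(m^{1/2}a_mv_1,\ m^{3/2}a_m(v_1+v_2)\big)^\top.$$

\begin{proposition}\label{array}
Assume A1--A4 and let $m=m_n\to\infty$. For each $n$, let
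$$Y_t=\theta_1Y_{t-1}+\theta_2Y_{t-2}+\eta_t,\qquad1\le t\le m,$$
where the $\eta_t$ are i.i.d.\ and independent of $(Y_{-1},Y_0)$. All laws, and the constant vector $\theta$, may depend on $n$. Suppose that
\begin{enumerate}[(C1)]
\item $\sum_{t=1}^mg_m(\eta_t)\dto L(1)$;
\item $b=\big(m(\theta_1-2),\,m^2(\theta_1+\theta_2-1)\big)^\top\to0$ and $(Y_{-1},Y_0)/a_m\pto0$.
\end{enumerate}
Then every M-estimate $\hat\theta$ computed from $\{Y_t\}$ satisfies $N_m(\hat\theta-\theta)\dto T$.
\end{proposition}

\begin{proof}
\emph{Step 1: the regressors.} Put
$$Z_t=(x_t,y_t)^\top=\Big(\frac{Y_t-Y_{t-1}}{a_m},\ \frac{Y_{t-1}}{ma_m}\Big)^\top,\qquad s_t=\frac1{a_m}\sum_{l=1}^t\eta_l.$$
By Lemma~\ref{small}, $\max_t|s_t|=O_P(1)$. The recursion for $Y_t$ says that
$$x_t=x_0+s_t+\frac1m\sum_{0\le l<t}b^\top Z_l,\qquad y_t=y_0+\frac1m\sum_{0\le l<t}x_l.$$
Hence $M=\max_t|Z_t|$ satisfies $M\le3|Z_0|+2\max_t|s_t|+2|b|M$. By (C2),
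\begin{align}\label{regressors}
M=O_P(1),\qquad Z_t=\Big(s_t,\ \frac1m\sum_{l<t}s_l\Big)^\top+o_P(1)\quad\text{uniformly in }t.
\end{align}

\emph{Step 2: the score and the Hessian.} We claim that
\begin{align}\label{GH}
(G,H):=\Big(\sum_{t=1}^mZ_{t-1}\frac{\psi(\eta_t)}{\sqrt m},\ \sum_{t=1}^mZ_{t-1}Z_{t-1}^\top\frac{\psi'(\eta_t)}m\Big)\dto\Big(\sigma\int_0^1Z\,dW,\ \gamma\Gamma\Big).
\end{align}
Cut time into $K$ blocks at the points $t_j=[jm/K]$, and let $(G^K,H^K)$ be the same sums with $Z_t$ replaced by
$$Z_t^K=\Big(s_{t_j},\ \frac1K\sum_{i<j}s_{t_i}\Big)^\top,\qquad t_j\le t<t_{j+1}.$$
For fixed $K$, the pair $(G^K,H^K)$ is a fixed polynomial in the block sums $\sum_{t_j<t\le t_{j+1}}g_m(\eta_t)$. These are independent and, by \eqref{blocks}, converge in law to the increments of $L$. So $(G^K,H^K)$ converges in law to the right side of \eqref{GH} with $Z$ replaced by the adapted step function
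$$Z^K(r)=\Big(S(j/K),\ \frac1K\sum_{i<j}S(i/K)\Big)^\top,\qquad j=[Kr].$$
Since $S$ has c\`adl\`ag paths, $\int_0^1|Z^K-Z|^2dr\to0$ almost surely. These limits therefore tend in probability to the right side of \eqref{GH} as $K\to\infty$. Consequently $(G^K,H^K)$ has the limit claimed in \eqref{GH} if $K=K_n\to\infty$ slowly enough. Fix such a sequence with $K=o(m)$.

For $t_j\le t<t_{j+1}$, the differences $|s_t-s_{t_j}|$ involve at most $m/K=o(m)$ terms. By \eqref{blocks}, $\max_tP(|s_t-s_{t_j}|>\delta)\to0$ for each $\delta>0$. They are also bounded by $2\max_t|s_t|=O_P(1)$, so their average $\Delta$ over $0\le t<m$ is $o_P(1)$. By \eqref{regressors},
$$\frac1m\sum_{t<m}|Z_t-Z_t^K|\le2\Delta+\Big(\frac1K+\frac Km\Big)\max_t|s_t|+o_P(1)\pto0.$$
Apply Lemma~\ref{small} with $D_t$ an entry of $Z_{t-1}-Z_{t-1}^K$ and $\xi_t=\psi(\eta_t)/\sqrt m$, and then with $D_t$ an entry of $Z_{t-1}Z_{t-1}^\top-Z_{t-1}^K(Z_{t-1}^K)^\top$ and $\xi_t=\psi'(\eta_t)/m$. It gives $(G,H)-(G^K,H^K)\pto0$, which proves \eqref{GH}.

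\emph{Step 3: convexity.} The vector $N_m(\hat\theta-\theta)$ minimizes the convex function
$$A(u)=\sum_{t=1}^m\big[\rho(\eta_t-m^{-1/2}u^\top Z_{t-1})-\rho(\eta_t)\big],$$
and integrating \eqref{taylor} gives
$$\big|A(u)+u^\top G-\tfrac12u^\top Hu\big|\le k|u|^3M^3/\sqrt m.$$
By \eqref{GH}, the least eigenvalue $\ell$ of $H$ converges in law to a positive variable, and $u_0=H^{-1}G\dto T$. For fixed $\delta>0$, we have $A(u)-A(u_0)\ge\ell\delta^2/2-o_P(1)$ uniformly on the circle $|u-u_0|=\delta$. With probability tending to one this bound is positive, and then convexity puts every minimizer inside the circle.
\end{proof}

Taking $m=n$ and $Y=X$, Lemma~\ref{joint} gives the limit for the data.

\begin{theorem}\label{original}
Under A1--A4, $N_n(\hat\phi-\phi)\dto T$.
\end{theorem}

\section{The Bootstrap and Its Validity}

The resampling scheme depends on a centering statistic $c_n$.
\begin{enumerate}[(i)]
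\item Form the residuals $e_t=X_t-\hat\phi_1X_{t-1}-\hat\phi_2X_{t-2}$, $1\le t\le n$.
\item Draw $e_1^*,\dots,e_m^*$ with replacement from $e_1-c_n,\dots,e_n-c_n$. If $\epsilon_1$ is symmetric, one may instead draw from the $2n$ values $\pm(e_t-c_n)$; this is the symmetrized scheme.
\item Generate $X_t^*=\hat\phi_1X_{t-1}^*+\hat\phi_2X_{t-2}^*+e_t^*$, $1\le t\le m$, and compute an M-estimate $\hat\phi^*$ from this series. The starting values may be zero, or any $O_P(1)$ variables that are independent of the draws given the data.
\end{enumerate}
We write $\E^*$ for expectation given the data. Convergence in distribution \emph{in probability} means that the conditional law converges weakly in probability. Equivalently, every subsequence has a further subsequence along which the conditional law converges for almost all data.

With $Z_t$ built from the data, $e_t-\epsilon_t=-n^{-1/2}N_n(\hat\phi-\phi)^\top Z_{t-1}$. Theorem~\ref{original} and \eqref{regressors} therefore give
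\begin{align}\label{residuals}
\max_{t\le n}|e_t-\epsilon_t|=O_P(n^{-1/2}).
\end{align}

\begin{lemma}\label{boot}
Assume A1--A4 and
\begin{align}\label{rates}
m\to\infty,\qquad m/n\to0,\qquad\sqrt m\,c_n\pto0.
\end{align}
Then $\sum_{t=1}^mg_m(e_t^*)\dto L(1)$ in probability.
\end{lemma}

\begin{proof}
Let $e^{-\Lambda}$ be the characteristic function of $L(1)$, and fix $\lambda\in\mathbb R^3$. Compare the conditional exponent with its analogue for the true errors:
$$\Lambda_n^*=\frac mn\sum_{t=1}^n\big(1-e^{\ii\lambda^\top g_m(e_t-c_n)}\big),\qquad\tilde\Lambda_n=\frac mn\sum_{t=1}^n\big(1-e^{\ii\lambda^\top g_m(\epsilon_t)}\big).$$
By Lemma~\ref{joint} and (F2), $\E\tilde\Lambda_n\to\Lambda(\lambda)$. Since $|1-e^{\ii x}|^2=2\,\mathrm{Re}(1-e^{\ii x})$,
$$\mathrm{Var}\,\tilde\Lambda_n\le\frac{m^2}n\,\E\big|1-e^{\ii\lambda^\top g_m(\epsilon_1)}\big|^2=\frac{2m}n\,\mathrm{Re}\,\E\tilde\Lambda_n\to0.$$
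Next, $d=\max_t|e_t-c_n-\epsilon_t|$ is $o_P(m^{-1/2})$ by \eqref{residuals} and \eqref{rates}. Hence \eqref{taylor} and (F1) give
$$|\Lambda_n^*-\tilde\Lambda_n|\le|\lambda|\Big(\frac{md}{a_m}+\frac{\sqrt m\,d}n\sum_{t=1}^n\psi'(\epsilon_t)+k\sqrt m\,d^2+kd\Big)\pto0.$$
Thus $\Lambda_n^*\pto\Lambda(\lambda)$. In the symmetrized scheme the exponent is the average of $\Lambda_n^*$ and its analogue for $-(e_t-c_n)$. The latter has the same limit, because $-\epsilon_t$ has the law of $\epsilon_t$.

So the conditional characteristic function $\chi_n^*=(1-\Lambda_n^*/m)^m$ tends to $e^{-\Lambda}$ in probability at each $\lambda$. By dominated convergence, $\int|\chi_n^*-e^{-\Lambda}|\,e^{-|\lambda|^2}d\lambda\pto0$, and this distance metrizes weak convergence.
\end{proof}

\begin{theorem}\label{main}
Under A1--A4 and \eqref{rates}, for either scheme in (ii),
\begin{align}\label{conclusion}
\begin{pmatrix}m^{1/2}a_m(\hat\phi_1^*-\hat\phi_1)\\[4pt]m^{3/2}a_m\big(\hat\phi_1^*-\hat\phi_1+\hat\phi_2^*-\hat\phi_2\big)\end{pmatrix}
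\dto\frac\sigma\gamma\,\Gamma^{-1}\begin{pmatrix}\int_0^1S(r)\,dW(r)\\[4pt]\int_0^1\int_0^rS(q)\,dq\,dW(r)\end{pmatrix}=T
\end{align}
in probability. For any $m\to\infty$ with $m/n\to0$, the condition on $c_n$ holds in each of these cases:
\begin{enumerate}[(a)]
\item $c_n=0$;
\item $c_n$ is a root of $\sum_{t=1}^n\psi(e_t-c)=0$;
\item $c_n=\bar e=n^{-1}\sum_{t=1}^ne_t$, provided that $\sqrt m\,a_n/n\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Given the data, $\{X_t^*\}$ is a series as in Proposition~\ref{array}, with $\theta=\hat\phi$ and $\eta_t=e_t^*$. Lemma~\ref{boot} gives (C1) in probability. Theorem~\ref{original} and (F1) give
$$m(\hat\phi_1-2)=O_P(m/n),\qquad m^2(\hat\phi_1+\hat\phi_2-1)=O_P(m^2/n^2),$$
so (C2) holds in probability too. Every subsequence thus has a further subsequence along which both hold for almost all data, and Proposition~\ref{array} yields \eqref{conclusion}.

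Case (a) is immediate. In case (b), for fixed $x$, \eqref{taylor} and \eqref{residuals} give
$$\frac{\sqrt m}n\sum_{t=1}^n\psi\Big(e_t-\frac x{\sqrt m}\Big)=\frac{\sqrt m}n\sum_{t=1}^n\psi(\epsilon_t)-\gamma x+o_P(1)\pto-\gamma x.$$
The left side is monotone in $x$, so its roots are $o_P(1)$. In case (c), $\bar e=O_P(a_n/n)$ by A1, (F1) and \eqref{residuals}.
\end{proof}

When the variance is finite, the proviso in (c) is just $m/n\to0$. In general it cannot be removed.

\begin{proposition}\label{sharp}
Assume A1--A4 with $\psi$ bounded, and let $m\to\infty$ and $m/n\to0$. If the draws are made from $e_1-\bar e,\dots,e_n-\bar e$, then \eqref{conclusion} holds in probability only if $\sqrt m\,a_n/n\to0$.
\end{proposition}

For example, take $\psi=\arctan$ and symmetric $\alpha$-stable errors. Centering at the mean is then valid exactly when $m=o(n^{2-2/\alpha})$, and hence never when $\alpha\le1$. We make no claim of necessity for unbounded $\psi$.

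\section*{Appendix: Proof of Proposition \ref{sharp}}

Suppose that \eqref{conclusion} holds but $\sqrt m\,a_n/n\not\to0$. By (F1), $\E\epsilon_1^2=\infty$ and $a_m/\sqrt m\to\infty$. Thus $S$ and $W$ are independent, and $n\bar e/a_n\dto S(1)$ by \eqref{residuals}. Let $\eta_t=e_t^*+\bar e$ be the uncentered draws, with normalized partial sums $s_t$, and put $\mu=m\bar e/a_m$.

Pass to a subsequence on which $\sqrt m\,a_n/n$ is bounded away from zero. Thin it so that, for almost all data, \eqref{conclusion} and (C2) hold, the $\eta_t$ satisfy (C1), and the laws of $\eta_1$ are tight. The last two properties come from Lemma~\ref{boot} with $c_n=0$ and from \eqref{residuals}. With positive probability, $|n\bar e/a_n|>1$ infinitely often along this subsequence. Fix such data and thin again, so that $\sqrt m\,\bar e\to\kappa\ne0$ and both $\bar e$ and $\mu$ converge, infinite limits being allowed. We take $\kappa>0$; the other sign is symmetric. All probabilities are now conditional on the data.

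\medskip\noindent\emph{Case $\kappa<\infty$.} Here $\mu\to0$, and \eqref{taylor} gives
$$\sum_tg_m(e_t^*)=\sum_tg_m(\eta_t)-(0,\gamma\kappa,0)+o_P(1).$$
The proof of Proposition~\ref{array} applies unchanged with $\sigma W(r)-\gamma\kappa r$ in place of $\sigma W(r)$, and gives the limit $T'=T-\kappa\Gamma^{-1}\int_0^1Z\,dr$. Given $S$, the vector $T$ is centered Gaussian and $T'-T$ is constant. This constant is almost surely nonzero, since $\int_0^1S$ is a nondegenerate stable variable. Hence $\E e^{-|T'|^2}<\E e^{-|T|^2}$, contradicting \eqref{conclusion}.

\medskip\noindent\emph{Case $\kappa=\infty$.} Apply Step 1 of that proof to $\{X_t^*\}$, whose normalized partial sums of innovations are $s_t-\mu t/m$. It gives $\max_t|Z_t|=O_P(1+\mu)$ and $x_t=s_t-\mu t/m+o_P(1+\mu)$ uniformly in $t$. So the weights $v_t=x_{t-1}/(1+\mu)$ are uniformly $O_P(1)$, and their average is
$$\bar v=\frac{m^{-1}\sum_{t<m}s_t-\mu/2}{1+\mu}+o_P(1).$$
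The block approximation of Step 2 gives $m^{-1}\sum_{t<m}s_t\dto\int_0^1S$, which has a continuous law. Thus $\bar v$ converges in law to an almost surely nonzero limit.

Put $d_t=m^{-1/2}N_m(\hat\phi^*-\hat\phi)^\top Z_{t-1}$ and $w=\min\{\bar e,\gamma/(2k)\}$, so that $\sqrt m\,w\to\infty$. By \eqref{conclusion}, $\max_t|d_t|=O_P((1+\mu)/\sqrt m)=o_P(\bar e)$. It follows that
$$\frac1m\sum_t|\psi(e_t^*-d_t)-\psi(e_t^*)|=o_P(w).$$
Indeed, if $\bar e$ stays bounded, use that $\psi'\le2\sup|\psi|+k$ by \eqref{taylor}. If $\bar e\to\infty$, both arguments lie below $-\bar e/2$ for all but $o_P(m)$ indices, and the bounded function $\psi$ has a limit at $-\infty$.

Let $h=\E^*\psi(e_1^*)$. After truncating $v_t$, the terms $v_t(\psi(e_t^*)-h)$ are bounded martingale differences, so their average is $O_P(m^{-1/2})=o_P(w)$. The first order condition for $\hat\phi^*$ now reads
$$0=\frac1m\sum_tv_t\psi(e_t^*-d_t)=\bar v\,h+o_P(w).$$
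Hence $h=o(w)$, and so $m^{-1}\sum_t\psi(e_t^*)=o_P(w)$. But monotonicity of $\psi$, \eqref{taylor} and (C1) give
$$\frac1m\sum_t\psi(e_t^*)\le\frac1m\sum_t\psi(\eta_t-w)\le-\gamma w+kw^2+o_P(w)\le-\frac{\gamma w}2+o_P(w),$$
a contradiction.\qed

\end{document}
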